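# Recursive Stochastic Algorithms Can Cycle When Every Solution of Their Differential Equation Converges

Claude

*Autonomous unpublished manuscript*

The usual way to show that a learning process converges is to show that the solutions of an associated differential equation converge, and then to invoke a theorem of Ljung (1977). Moreno and Walker (1995) proved that theorem for linear algorithms and left open whether it holds in general under Ljung's own hypotheses. In their formulation there are two such hypotheses: the stationary point has an open domain of attraction, and the estimates return to this domain along a bounded subsequence.

They treat the first hypothesis as equivalent to asymptotic stability, which is correct for linear equations. For nonlinear equations it says only that all nearby solutions converge, possibly after a long excursion (see Hahn, 1967). Their problem therefore contains a basic question about the method. Is convergence of the differential equation enough for convergence of the algorithm?

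We show that it is not, even when the estimates are sample averages (the gain is $1/t$) and the shocks are additive, independent and standard normal. There are three results.

1. We exhibit a cubic differential equation in $\mathbb R^4$ whose stationary points are all hyperbolic and whose solutions all converge. With positive probability the algorithm stays bounded and cycles forever.
2. We construct a smooth equation in $\mathbb R^3$ with a stationary point whose domain of attraction is open. With positive probability the algorithm eventually stays in a compact part of that domain and does not converge. So Ljung's theorem is false if only openness is assumed, and requiring the whole path to be bounded does not repair it.
3. For the gain $1/t$ and a single stationary point, the theorem is true in dimensions one and two. It is also true in every dimension if the eigenvalues at the stationary points have real parts above $-1/2$. Both counterexamples can be built with all eigenvalues at least $-\lambda$, for any $\lambda>1/2$. Thus the constant $1/2$ is sharp, and so is the dimension of the second example.

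The modern form of the method is due to Benaïm (1996), who proved that the limit set of a bounded path is connected and internally chain recurrent. Conversely, such sets occur as limit sets if one is free to choose the perturbations. That converse does not tell us what ordinary mean-zero noise will do. Such noise prevents convergence to hyperbolic saddles (Pemantle, 1990), and one might expect it also to drive the algorithm off any cycle that the differential equation cannot follow. In our examples it keeps the algorithm on the cycle. We know of no earlier example of this with the gain $1/t$ and independent, identically distributed, nondegenerate shocks.

Several ingredients come from earlier work. Convergence to a Lyapunov stable point is classical (Kushner and Clark, 1978; Benaïm, 1999). The sufficiency of the bound $-1/2$ is an application of the shadowing argument of Hirsch (1994), Benaïm (1996) and Schreiber (1997). We include short proofs of both. Small noise leaves a saddle along its most unstable direction (Kifer, 1981), and noise of fixed size can change the route taken through a heteroclinic network (Armbruster, Stone and Kirk, 2003; Bakhtin, 2011). The first example uses this effect. What we claim as new is the two nonconvergence theorems and the planar case of the convergence theorem.

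## 1. The Algorithm and the Convergence Theorem

We study the algorithm

$$x(t)=x(t-1)+\frac1t\,[f(x(t-1))+\omega(t)],\qquad t>t_0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^n$ is twice continuously differentiable and $x(t_0)$ is given. This is Moreno and Walker's Basic Algorithm with a nonlinear state equation. If the state at date $t$ is $\Phi(x(t-1))+\omega(t)$, and the forecast $x(t)$ is the average of the states observed so far, then (1) holds with $f(x)=\Phi(x)-x$.

We use their three assumptions on the shocks.

**(S1)** The vectors $\omega(t)$ are independent.

**(S2)** $\sup_t E|\omega(t)|^4<\infty$.

**(S3)** $E\,\omega(t)=0$ for every $t$.

The Associated Differential Equation (ADE) is $\dot x=f(x)$. We write $X(y,s)$ for its solution from $y$ at time $s$. If $Z$ is a set of stationary points, its *domain of attraction* $\mathscr D(Z)$ is the set of $y$ for which $X(y,s)$ converges to a point of $Z$. The *eigenvalues* at a stationary point are those of $Df$ there. The point is *hyperbolic* if none of them has real part zero.

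**Condition B:** The path $\{x(t)\}$ has an accumulation point in $\mathscr D(Z)$.

Equivalently, some subsequence lies in a compact subset of $\mathscr D(Z)$, when that domain is open.

**Convergence Theorem:** *Assume S1–S3. Let $Z$ be a nonempty compact set of stationary points for which $\mathscr D(Z)$ is open. Suppose that one of the following holds:*

*(a) $Z$ is a single Lyapunov stable point;*

*(b) every eigenvalue at every point of $Z$ has real part greater than $-1/2$;*

*(c) $Z$ is a single point and $n\le2$.*

*Then almost every path that satisfies Condition B converges to a point of $Z$.*

Section 3 contains the proof.

## 2. The Nonconvergence Theorems

The counterexamples require noise in every coordinate.

**(S4)** The variances of the coordinates of $\omega(t)$ are bounded away from zero.

We say that an event occurs *with high probability from a late start* if, for every $\alpha>0$, there are a date $t_0\ge1$ and a nonempty open set of values of $x(t_0)$ from each of which the event has probability at least $1-\alpha$. The events below depend only on the tail of the path. If the shocks have full support, as standard normal shocks do, that open set is reached at date $t_0$ with positive probability. The events then have **positive probability from every initial value $x(0)$**.

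Write a point of $\mathbb R^4$ as $(u_1,v_1,u_2,v_2)$. For $\{i,j\}=\{1,2\}$, define the ADE by

$$\dot u_i=u_i(G_i+\delta),\qquad \dot v_i=\kappa\,v_iG_i,\qquad G_i=\varepsilon(1-u_i^2-v_i^2)-\mu v_j^2. \tag{2}$$

**First Nonconvergence Theorem:** *Let $\varepsilon>0$, $\kappa>1$ and $\mu>\varepsilon+\frac12$. For every sufficiently small $\delta>0$:*

*(i) equation (2) has 17 stationary points, all hyperbolic;*

*(ii) every solution converges, and every solution with $u_1u_2\neq0$ converges to a sink;*

*(iii) under S1–S4, with high probability from a late start, the path of (1) is bounded and does not converge.*

*For any $\lambda>1/2$, the parameters can be chosen so that all eigenvalues at all stationary points exceed $-\lambda$.*

For example, one may take $\varepsilon=1$ and $\kappa=\mu=2$.

To see the mechanism, think of $u_i$ and $v_i$ as two rivals in market $i$. The rival $v_i$ reacts faster, while $u_i$ has a small permanent advantage $\delta$. A large $v_i$ depresses the other market. In the ADE the advantage accumulates, so $v_i$ dies out whenever $u_i$ is present.

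In the algorithm, both rivals in a depressed market fall only to the level $t^{-1/2}$ of the noise, and the accumulated advantage is erased. When the market recovers, the fast rival takes it first and depresses the other market. The slow rival then displaces it, and the two markets exchange roles.

The second theorem concerns a single stationary point, as in Moreno and Walker's statement of Ljung's theorem.

**Second Nonconvergence Theorem:** *Let $n\ge3$ and $\lambda>1/2$. There is a $C^\infty$ vector field $f$ on $\mathbb R^n$ such that:*

*(i) $f(0)=0$ and $Df(0)=\operatorname{diag}(0,0,-\lambda,\dots,-\lambda)$;*

*(ii) $\mathscr D(\{0\})$ is open;*

*(iii) under S1–S4, with high probability from a late start, the path of (1) eventually stays in a compact subset of $\mathscr D(\{0\})$ and does not converge.*

The proofs are in sections 4 and 5.

## 3. Proof of the Convergence Theorem

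We call $t$ the *date* and $s_t=\sum_{r\le t}1/r=\log t+O(1)$ the *time*. The letters $C$ and $c$ denote positive constants that may change from line to line. The first lemma turns (1) into a differential equation with an exponentially small disturbance.

**Lemma 1:** *Let $N(t)=\sum_{r>t}\omega(r)/r$. Under S1–S3, almost surely,*

$$|N(t)|\le t^{-1/2}\log t\quad\text{for all large }t. \tag{3}$$

*Proof.* The series $\sum_{r\ge2}\omega(r)/(\sqrt r\log r)$ has independent centered terms with summable variances. Its tails $R(t)$ therefore tend to zero almost surely. The weights $r^{-1/2}\log r$ eventually decrease to zero, so summation by parts gives $|N(t)|\le2t^{-1/2}(\log t)\sup_{r\ge t}|R(r)|$ for large $t$. ∎

Let $z(s)$ be the piecewise linear curve with $z(s_t)=x(t)+N(t)$. On $(s_{t-1},s_t)$ we have $\dot z=f(x(t-1))$. Consider any stretch of time that begins at a date from which (3) holds, and on which $z$ stays in a fixed bounded set. On such a stretch,

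$$\dot z=f(z)+d(s),\qquad |d(s)|+|z(s)-x(t-1)|\le Cse^{-s/2}\quad(s_{t-1}<s<s_t). \tag{4}$$

By Gronwall's inequality, on a time interval of bounded length starting at a late time $s$, the curve $z$ stays within $Cse^{-s/2}$ of the solution of the ADE from $z(s)$. The estimate is uniform over compact sets of starting points whose solutions exist on that interval. We call this *tracking*. Note that $x(t)$ converges if $z(s)$ does.

For the rest of this section, fix a path that satisfies (3) and Condition B.

**Lemma 2:** *The curve $z$ eventually stays in a compact, forward invariant set $K\subset\mathscr D(Z)$. In case (a) it converges to the point of $Z$.*

*Proof.* Let $B\subset\mathscr D(Z)$ be any compact neighborhood of $Z$. For each $y\in B$ there is a $T_y\ge1$ with $X(y,T_y)$ interior to $B$. By compactness we can arrange that $T_y\le T$ for all $y$, and that the points $X(y,T_y)$ are uniformly distant from the complement of $B$. The forward orbit of $B$ is then the compact set $K(B)=X(B,[0,T])\subset\mathscr D(Z)$.

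By Condition B and tracking, $z$ lies in $B$ at arbitrarily late times. After a sufficiently late visit it tracks a solution in $K(B)$ and is again in $B$ between $1$ and $T$ time units later. By induction, $\operatorname{dist}(z(s),K(B))\to0$.

Take $K=K(B')$, where $B'\subset\mathscr D(Z)$ is a compact neighborhood of $K(B)$. In case (a), the set $K(B)$ can be made arbitrarily small, which gives convergence. ∎

The first assertion of Lemma 2 uses none of (a)–(c). So the distinction between a bounded subsequence and a bounded path is not the source of the difficulty.

### Completion of the Theorem's Proof

*Case (b).* For $y\in K$, the matrix $Df(X(y,s))$ converges to one whose eigenvalues have real parts above $-1/2$. Hence

$$e^{-s/2}\|D_yX(y,s)^{-1}\|\to0.$$

This convergence is uniform on $K$. Indeed, finitely many open sets cover $K$, on each of which the expression is below $1/2$ at some fixed positive time. The expression is submultiplicative along solutions, and these remain in $K$.

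Choose $T\ge2$ so that $F=X(\cdot,T)$ satisfies $\|DF^{-1}\|\le e^{T/2}/8$ on $K$. By the inverse function theorem, for all small $r$ and all $y\in K$,

$$F(\bar B(y,r))\supset\bar B\big(F(y),4e^{-T/2}r\big),$$

where $\bar B$ denotes a closed ball.

Put $z_k=z(kT)$ and $r_k=2^ke^{-kT/2}$, so that $r_k\to0$. Tracking gives $|z_{k+1}-F(z_k)|\le r_{k+1}$ for large $k$. Therefore $F(\bar B(z_k,r_k))\supset\bar B(z_{k+1},r_{k+1})$. By compactness, some orbit of $F$ lies in all these balls from some index on. It lies in $\mathscr D(Z)$, so it converges to a point of $Z$. The same is then true of $z_k$ and, by tracking, of $z(s)$.

*Case (c).* Let $Z=\{0\}$. If $n=1$, the field points toward $0$ on both sides, and (a) applies. Let $n=2$. If neither (a) nor (b) applies, the eigenvalues are real, one at most $-1/2$ and the other nonnegative.

Choose local $C^2$ coordinates $(p,q)$ in which the stable manifold is $p=0$ and a center-unstable manifold is $q=0$. The field is $C^1$ in these coordinates. On a small closed square $Q\subset\mathscr D(Z)$ centered at $0$, it has the form

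$$\dot p=p\,h(p,q),\qquad \dot q=q\,\ell(p,q),\qquad h\ge-\tfrac18,\quad \ell\le-\tfrac14 .$$

There is no other stationary point in $Q$. Each half of the $p$-axis is therefore either attracted to $0$ or repelled from it.

If the positive half is repelled, no solution with $p>0$ converges to $0$ inside $Q$. Such a solution would satisfy $p(s)\ge ce^{-s/8}$ and $\dot p\ge-C|q|\ge-Ce^{-s/4}$. Its limit would be at least $ce^{-s/8}-4Ce^{-s/4}$, which is positive for large $s$. The same holds for the negative half.

If both halves were repelled, $\mathscr D(Z)$ would consist of three orbits and would not be open. If both are attracted, there are arbitrarily small forward invariant rectangles about $0$, and (a) applies. We may thus suppose that the negative half is attracted and the positive half is repelled.

Let $\Gamma$ be the orbit that leaves $0$ along the positive half. It lies in $\mathscr D(Z)$, so it returns to $0$, and it does so with $p\le0$. We claim that it returns with $p<0$.

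Suppose instead that it returns along the $q$-axis, say with $q>0$. Then $\Gamma\cup\{0\}$ is a Jordan curve which, near $0$, consists of the two positive half-axes. One component of its complement coincides near $0$ with the quadrant $p>0$, $q>0$. A solution starting there stays in that component and converges to $0$. It must eventually do so inside the quadrant, which is impossible. This proves the claim.

Now suppose that $z$ does not converge to $0$. Shrink $Q$ so that $z$ is outside it at arbitrarily late times. By Condition B and tracking, $z$ also comes arbitrarily close to $0$ at arbitrarily late times. It therefore exits $Q$ after arbitrarily long stays. An accumulation point of these exit points has its whole backward orbit in $Q$, by tracking. Such a point has $q=0$ and $p>0$, so it lies on $\Gamma$.

Choose a rectangle $H=\{-r\le p\le0,\ |q|\le r'\}\subset Q$ on whose three sides other than $p=0$ the field points strictly inward. By the claim, $\Gamma$ passes through the interior of $H$. So $z$ is close to a fixed interior point of $H$ at arbitrarily late times $s'$. For large $s'$ it cannot afterward leave through those three sides. It cannot reach the fourth side either, because

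$$|p(s)|\ge e^{-(s-s')/8}\Big(|p(s')|-C\int_{s'}^\infty e^{(r-s')/8}\,re^{-r/2}\,dr\Big)>0 .$$

Thus $z$ stays in $Q$ forever, a contradiction. ∎

## 4. Proof of the First Nonconvergence Theorem

The paths constructed in this section and the next stay in a fixed ball. In studying them we may cut $f$ off outside a larger ball. Then (4) holds at all times from $s_{t_0}$ on, provided that (3) holds from date $t_0$.

Formula (4) bounds the effect of the noise from above. The next lemma bounds it from below, and it is the only place where S4 is used.

**Lemma 3:** *Assume S1–S4, and fix $\eta\in(0,1/4)$ and $C_0>0$. With probability tending to one as $t_0\to\infty$, uniformly in $x(t_0)$, inequality (3) holds for all $t\ge t_0$ and the following holds for every coordinate $k$ and every $s\ge s_{t_0}$.*

*Suppose that at each date $t$ with $s\le s_t\le(1+4\eta)s$ we have $f_k(x(t))=g\,x_k(t)$ for some $g\in[-1/s,\,C_0]$, which may depend on $t$. Then*

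$$|z_k((1+4\eta)s)|\ge e^{-(1/2+\eta)s}. \tag{5}$$

*Proof.* Fix a large number $\sigma\ge s_{t_0}$. Let $t_1$ and $t_2$ be the first dates with times at least $\sigma$ and $\sigma+\sigma^{3/4}$. Let $t_3$ be the last date with time at most $2\sigma$. Put $w(t_1)=x_k(t_1)$ and

$$w(t)=(1+g_t/t)\,w(t-1)+\omega_k(t)/t\qquad(t>t_1).$$

Here $g_t\in[-2/\sigma,C_0]$ is defined by $f_k(x(t-1))=g_tx_k(t-1)$ for as long as this is possible, with $g_t=0$ when both $f_k$ and $x_k$ vanish. From the first failure on, put $g_t=0$. Then $g_t$ is known at date $t-1$, and $w=x_k$ until the first failure.

Let $Y_t=tw(t)^2$. Since $t(1+g_t/t)^2\ge t-1$, assumption S4 gives

$$E[Y_t\mid\text{past}]\ge Y_{t-1}+c/t.$$

Let $t^*$ be the first date from $t_1$ on with $Y_t\ge\sigma^{1/2}$. On the event $t^*>t_1$,

$$Y_{t^*\wedge t_2}\le C\sigma^{1/2}+2\sup_{t>t_1}\omega_k(t)^2/t .$$

The supremum has expectation at most $(\sum_t E\omega_k(t)^4/t^2)^{1/2}\le C$. Optional stopping yields $c\,\sigma^{3/4}P(t^*>t_2)\le C\sigma^{1/2}$.

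On the event $t^*\le t_2$, put $\Pi_t=\prod_{t^*<r\le t}(1+g_r/r)$. For $t^*\le t\le t_3$ we have $\Pi_t\ge c$ and

$$\frac{w(t)}{\Pi_t}=w(t^*)+\sum_{t^*<r\le t}\frac{\omega_k(r)}{r\,\Pi_r}.$$

The sum is a martingale with conditional variance at most $C/t^*$. By Doob's inequality, the conditional probability that its modulus ever exceeds $|w(t^*)|/2$ is at most $C/Y_{t^*}\le C\sigma^{-1/2}$. Hence, outside an event of probability $C\sigma^{-1/4}$,

$$|w(t)|\ge c\,t_2^{-1/2}\qquad(t_2\le t\le t_3). \tag{6}$$

Apply this to every $\sigma=j^8\ge s_{t_0}$, with $j$ an integer. The exceptional probabilities have a sum that tends to zero as $t_0\to\infty$. By Lemma 1, so does the probability that (3) fails at some $t\ge t_0$.

Outside these events, let $s$ satisfy the hypothesis, and take the least such $\sigma\ge s$. Then $\sigma=s+o(s)$. At the last date $t$ with $s_t\le(1+4\eta)s$, we have $w(t)=x_k(t)$, and (6) gives $|x_k(t)|\ge e^{-s/2-o(s)}$. Now (4) gives (5). ∎

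Call a path *regular* if it has the properties in Lemma 3. The total disturbance after time $(1+4\eta)s$ is $O(se^{-(1/2+2\eta)s})$, which is negligible in comparison with (5). The remaining arguments are deterministic.

**Lemma 4:** *If $0<\delta<\mu-\varepsilon$, statements (i) and (ii) of the theorem hold.*

*Proof.* At a stationary point $u_iv_i=0$, since $G_i$ cannot equal both $0$ and $-\delta$. Nor can $u_i$ and $v_j$ both be nonzero, for then $v_j^2=1$ and $G_i+\delta<0$. The remaining possibilities are as follows, with unlisted coordinates equal to zero.

| Point | Number | Eigenvalues |
|---|---|---|
| origin | 1 | $\varepsilon+\delta$ and $\kappa\varepsilon$, each twice |
| $U_i$: $u_i^2=1+\delta/\varepsilon$ | 4 | $u_i$: $-2(\varepsilon+\delta)$; $\ v_i$: $-\kappa\delta$; $\ u_j$: $\varepsilon+\delta$; $\ v_j$: $\kappa\varepsilon$ |
| $V_i$: $v_i^2=1$ | 4 | $u_i$: $\delta$; $\ v_i$: $-2\kappa\varepsilon$; $\ u_j$: $-(\mu-\varepsilon-\delta)$; $\ v_j$: $-\kappa(\mu-\varepsilon)$ |
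| $u_1^2=u_2^2=1+\delta/\varepsilon$ | 4 | $-2(\varepsilon+\delta)$ and $-\kappa\delta$, each twice |
| $v_1^2=v_2^2=\varepsilon/(\varepsilon+\mu)$ | 4 | $\delta,\ \delta,\ -2\kappa\varepsilon,\ 2\kappa\varepsilon(\mu-\varepsilon)/(\mu+\varepsilon)$ |

The Jacobians at $U_i$ and $V_i$ are diagonal. This proves (i).

Every solution is bounded, because each coordinate decreases in modulus when it is large. If $u_i\ne0$, then

$$\frac{d}{ds}\,\frac{|v_i|}{|u_i|^\kappa}=-\kappa\delta\,\frac{|v_i|}{|u_i|^\kappa}, \tag{7}$$

so $v_i\to0$.

If $u_1=u_2=0$, the equation for $(v_1,v_2)$ is the gradient system of $\kappa[\varepsilon\sum_i(v_i^2/2-v_i^4/4)-\mu v_1^2v_2^2/2]$. It has finitely many stationary points, so its solutions converge.

Otherwise we may suppose that $u_1\neq0$, so that $v_1\to0$. We use an elementary fact about the scalar equation $\dot w=w(r(s)-\alpha w^2)$, where $\alpha>0$ and $r(s)\to r\neq0$. Its nonzero solutions tend to $\pm\sqrt{r/\alpha}$ if $r>0$, and to $0$ if $r<0$.

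If $u_2=0$, this fact shows that $v_2$ converges to $0$ or $\pm1$. If $u_2\ne0$, then $v_2\to0$, and the fact shows that $u_2^2\to1+\delta/\varepsilon$. In both cases it then applies to $u_1$. When $u_1u_2\ne0$, the limit is one of the four sinks. ∎

The theorem's final assertion follows from the table. Take $\kappa$ close to $1$, $\mu-\varepsilon$ close to $1/2$, and $\varepsilon$ and $\delta$ small.

### Completion of the Theorem's Proof

Fix $\rho$ with $1/2<\rho<\mu-\varepsilon$, and put

$$b=\frac{\kappa-1}{4\kappa},\qquad L=2+\frac1{2\kappa\varepsilon}.$$

Let $\delta$ be so small that

$$\mu-\varepsilon-\delta>\rho,\qquad \frac12-\frac{\varepsilon+\delta}{2\kappa\varepsilon}>b,\qquad \frac{(2\rho-1)b}{2\delta}>L. \tag{8}$$

Then choose $\eta>0$ sufficiently small in terms of all these constants; in particular, $\eta<\delta/2$.

Surround each of the eight points $U_i,V_i$ by a coordinate box of half-width $\theta$. For small $\theta$ the boxes are disjoint and have two properties.

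- The field points strictly inward on the faces of every coordinate with a negative eigenvalue.
- Each coordinate that vanishes at the center satisfies $f_k(x)=x_kg_k(x)$, where $g_k$ is within $\eta$ of that coordinate's eigenvalue on a neighborhood of the box.

At late times $z$ can therefore leave a box only through a face of an unstable coordinate.

Say that the path is *in position $i$ at time $s$* if $z(s)$ lies in a box about a point $U_i$ and

$$|u_j|,\ |v_j|\le e^{-(1/2-\eta)s}.$$

We show that a regular path in position 1 at a large time $s$ is later in position 2.

*Step 1: the stay near $U_1$.* While the path remains in the box, (4) gives

$$|u_2(s+T)|\le Ce^{-(1/2-\eta)s+(\varepsilon+\delta+\eta)T},\qquad |v_2(s+T)|\le Ce^{-(1/2-\eta)s+(\kappa\varepsilon+\eta)T}. \tag{9}$$

Since $\eta$ is small, the stay lasts beyond time $(1+4\eta)s$. By Lemma 3, $|v_2|\ge e^{-(1/2+\eta)s}$ at that time. The later disturbance is negligible, so after $T$ further units of time in the box,

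$$|v_2|\ge\tfrac12e^{-(1/2+\eta)s+(\kappa\varepsilon-\eta)T}.$$

The whole stay therefore lasts at most $\big(\frac1{2\kappa\varepsilon}+O(\eta)\big)s$. By (8) and (9), $|u_2|\le e^{-bs}$ throughout. Hence the path exits with $|v_2|=\theta$. At the exit $v_1=o(1)$, because $v_1$ has been contracted for a time proportional to $s$.

*Step 2: from $U_1$ to $V_2$.* In the plane $v_1=u_2=0$, every solution with $v_2\ne0$ converges to a point $V_2$. The exit point is within $o(1)$ of a fixed compact set of such initial values. By compactness and tracking, the path enters a box about $V_2$ after a bounded time. It does so at a time $s'\le Ls$, with $|u_2|\le Ce^{-bs}$.

*Step 3: the stay near $V_2$.* The only unstable coordinate is now $u_2$. The stay is finite, since otherwise Lemma 3 and the growth rate of at least $\delta-\eta$ would make $u_2$ unbounded. After $T$ units of time in the box, $|u_2|\le Ce^{-bs+(\delta+\eta)T}$. So the length $T'$ of the stay is at least $bs/(2\delta)$.

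Let $s''=s'+T'$. By (8), $(2\rho-1)T'\ge s'$, that is, $\rho T'\ge s''/2$. Both $u_1$ and $v_1$ are contracted at a rate of at least $\rho>1/2$. At time $s''$, therefore,

$$|u_1|,\ |v_1|\le\theta e^{-\rho T'}+C\int_{s'}^{s''}e^{-\rho(s''-r)}\,re^{-r/2}\,dr\le Cs''e^{-s''/2}. \tag{10}$$

*Step 4: from $V_2$ to $U_2$.* In the plane $u_1=v_1=0$, every solution with $u_2\ne0$ converges to a point $U_2$. As in Step 2, the path enters a box about $U_2$ after a bounded time. During that time (10) persists with a larger constant. The path is then in position 2.

By symmetry, position 2 leads to position 1. Start at a late date $t_0$, with $x(t_0)$ within $t_0^{-1/2}$ of a point $U_1$. Every regular path is then in position 1 at time $s_{t_0}$. It remains bounded and visits boxes about $U_1,V_2,U_2,V_1$ in turn forever. By Lemma 3, the path is regular with probability tending to one. ∎

**Remark 1:** Neither almost sure boundedness nor projection removes the cycle.

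Multiply $f$ by a smooth positive function that equals $1$ on a large ball and $|x|^{-2}$ far away. This changes neither the orbits nor the paths just constructed. The new field is globally Lipschitz and satisfies $x\cdot f(x)\le-c|x|^2$ for large $|x|$. The disturbance in (4) is then $o(1+|z|)$, so almost every path is bounded.

Alternatively, use Moreno and Walker's Projection Algorithm with two large concentric balls. Their Condition L holds with $U(x)=|x|^2$, and the projection is never invoked on the paths constructed above.

## 5. Proof of the Second Nonconvergence Theorem

It suffices to treat $n=3$, since further coordinates can be given the equations $\dot x_k=-\lambda x_k$. Write points as $(a,p,q)$.

The coordinate $a$ will be a clock that records the duration $T$ of a passage near the origin. During that passage the ADE contracts $q$ by the factor $e^{-\lambda T}$. The orbit is then sent toward a trap of width $e^{-\lambda T}$. The solution of the ADE falls into the trap. The algorithm, whose noise is of order about $e^{-T/2}$, misses it.

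**Lemma 5:** *There is a smooth function $\tau:(0,2)\to(0,\infty)$ with $\tau'<0$, $\tau(1)=2$ and $\tau(0+)=\infty$, such that*

$$\tau(a/2)=\tfrac12e^{2\lambda(\tau(a)-2)}\quad(a\le\tfrac12),\qquad |\tau'|\le C\tau(\log\tau)^2\quad(a\le1). \tag{11}$$

*The functions $1/\tau$ and $1/\tau'$, together with all their derivatives, tend to zero as $a\to0$.*

*Proof.* Choose $\tau_*>2$ so large that $\frac12e^{2\lambda(r-2)}>r+1$ for $r\ge\tau_*$. Define $\tau$ near $1/2$, with negative derivative and $\tau(1/2)=\tau_*$. The functional equation then defines it near $1/4$. Interpolate on $[1/4,2)$, keeping $\tau>0$, $\tau'<0$ and $\tau(1)=2$. Extend to smaller $a$ by the functional equation.

Let $M_j(a)=\max_{0\le i\le j}|\tau^{(i)}(a)|$. Differentiating the functional equation gives

$$M_j(a/2)\le C_j\,\tau(a/2)\,M_j(a)^j,\qquad |\tau'(a/2)|=4\lambda\,\tau(a/2)\,|\tau'(a)|.$$

Put $\ell_j=\log M_j/\log\tau$. Since $\log\tau(a)/\log\tau(a/2)\to0$, the first relation gives $\ell_j(a/2)\le1+o(1)(1+\ell_j(a))$. Iterating, we obtain $M_j=\tau^{1+o(1)}$ as $a\to0$.

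The second relation gives $|\tau'|\ge c\tau$ near zero. Every derivative of $1/\tau$ and $1/\tau'$ is therefore bounded by $\tau^{-1+o(1)}$. It also gives $|\tau'(a/2)|/\tau(a/2)\le\tau(a)^{1+o(1)}$. As $\log\tau(a/2)\sim2\lambda\tau(a)$, the inequality in (11) follows. ∎

Extend $\tau$ evenly and put $m=1/\tau$, with $m$ and $1/\tau'$ equal to zero at $a=0$. On a neighborhood of the cube $W=[-1,1]^3$, define $f$ by

$$\dot a=1/\tau'(a),\qquad \dot p=p^3-m(a)\,p,\qquad \dot q=-\lambda q. \tag{12}$$

By Lemma 5 this field is $C^\infty$ and satisfies (i). It points strictly outward on the faces $p=\pm1$ and strictly inward on the others. Along solutions with $a\ne0$ we have $\frac d{ds}\tau(a)=1$, so $\dot m=-m^2$. Direct differentiation shows that

$$I=2m-\frac{m^2}{p^2} \tag{13}$$

is constant along solutions with $p\ne0$. Hence no solution leaves the *trap* $\{2p^2\le m(a)\}\cap W$.

Outside $W$ attach two disjoint flow tubes. They carry small neighborhoods of $(0,-1,0)$ and $(0,1,0)$ in the exit faces back to $W$ in bounded time, by the maps

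$$(a,-1,q)\mapsto(\pm a/2,\ q,\ 1)\qquad\text{(top entry)}, \tag{14}$$

$$(a,1,q)\mapsto\big(1,\ -\tfrac12-m(a)^2+q,\ \pm a\big)\qquad\text{(side entry)}. \tag{15}$$

To construct the tubes, prolong the orbits through the two exit points and the two entry points slightly beyond $W$. Join them in pairs by disjoint smooth arcs outside $W$, and extend the field along thin tubes about the arcs. Both prescribed maps are local diffeomorphisms. Choose each sign so that the map has the same orientation as the transition map of its tube. The two germs are then isotopic, and inserting the isotopy in the middle of the tube yields the prescribed map. The signs play no further role.

Finally, extend $f$ smoothly to $\mathbb R^3$ with compact support.

**Lemma 6:** *The set $\mathscr D(\{0\})$ is open and contains $(0,\pm1,0)$.*

*Proof.* A solution that stays in $W$ converges to $0$. Indeed, $a$ and $q$ tend to zero. Also $p^2\le m(a)$ at all times, since otherwise $|p|$ would increase until the solution exits.

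The points $(0,-1,0)$ and $(0,1,0)$ are carried to $(0,0,1)$ and $(1,-\frac12,0)$, which lie in the trap. A solution starting near either of these entry points, or near $0$, spends a long time in $W$. If it exits, it does so near $(0,\pm1,0)$. So for solutions starting sufficiently near $0$, each of the first four exits, if it occurs, leads into a tube. We show that there is no fifth exit.

After a side entry, $p<0$. If the solution exits after time $T$, it does so at $p=-1$, with $\tau(a)=T+2$ and $|q|\le e^{-\lambda T}$. By (11),

$$m(a/2)=2e^{-2\lambda T}\ge2q^2.$$

The ensuing top entry is therefore in the trap.

After a top entry, $q>0$. An exit at $p=1$ leads to a side entry. An exit at $p=-1$ leads to a top entry with $p>0$, after which the only possible exit is at $p=1$.

The longest possible sequence of exit faces is thus $-1,-1,+1,-1$. It follows that $\mathscr D(\{0\})$ contains a neighborhood of $0$, and so it is open. ∎

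Since $\lambda>1/2$, we can choose $\beta<1$ and $\eta\in(0,1/10)$ with $2\lambda\beta>1+3\eta$. Say that the path makes a *good exit at time $s$* if $z(s)$ is within $e^{-s/3}$ of a point $(a,\pm1,q)$ with

$$\beta s\le\tau(a)\le e^{\sqrt s},\qquad |q|\le e^{-s/4}. \tag{16}$$

**Lemma 7:** *If a regular path makes a good exit at a sufficiently large time $s$, it makes another at a time $s_+\ge2s$.*

*Proof.* Let $(a,\pm1,q)$ be the point in (16). By tracking, $z$ reenters $W$ at a time $s'=s+O(1)$, within $O(e^{-s/3})$ of the point given by (14) or (15). It can leave again only through $p=\pm1$. Write $\tau_r$ for the value of $\tau$ along $z$ at time $r$.

We first check that the clock keeps time. By (4) and (11), within $W$,

$$\dot\tau_r=1+\tau_r\cdot O\big((\log\tau_r)^2|d(r)|\big).$$

As long as $\log\tau_r\le e^{s/10}$, the last factor has integral $o(1)$. Consequently, if $\log\tau_{s'}\le Ce^{\sqrt s}$, then

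$$\tau_r=(1+o(1))(\tau_{s'}+r-s') \tag{17}$$

for all $r\le e^{3s}$ up to the exit. On this range (17) itself keeps $\log\tau_r$ below $e^{s/10}$.

*Case 1: top entry.* By (11) and (16), changing $a$ by $O(e^{-s/3})$ changes $\tau(a)$ by $o(1)$. The functional equation therefore gives

$$\log\tau_{s'}=2\lambda\tau(a)+O(1).$$

So (17) applies. On its range, $m\le Ce^{-2\lambda\beta s}\le e^{-(1+3\eta)s}$ along $z$.

At entry $p=O(e^{-s/4})$. Since $|p|$ grows at a speed of at most $|p|^3+|d|$, this remains true until $s''=(1+4\eta)s'$. Over this interval the estimates $x(t)$ satisfy $p^2-m(a)\ge-1/s'$, by (4) and the Lipschitz continuity of $m$. Lemma 3 yields

$$e^{-(1/2+\eta)s'}\le|p(s'')|\le Ce^{-s/4}.$$

In particular $m=o(p(s'')^2)$: the path has missed the trap.

For $r\ge s''$ put $\tilde p(r)=p(r)+\int_r^\infty d_2$, where $d_2$ is the $p$-component of the disturbance. Then $\tilde p-p=o(|p(s'')|)$ uniformly, and

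$$\dot{\tilde p}=p^3-mp=(1+o(1))\,\tilde p^{\,3}$$

as long as $|\tilde p|\ge|p(s'')|/2$. Hence $|\tilde p|$ increases, and the path exits at a time

$$s_+=s''+\frac{1+o(1)}{2p(s'')^2}\in[e^{s/3},e^{2s}].$$

By (17), $\tau_{s_+}\ge\beta s_+$ and $\log\tau_{s_+}\le Ce^{\sqrt s}\le\sqrt{s_+}$.

*Case 2: side entry.* Now $\tau_{s'}=2$, so (17) applies. By (16), $m(a)^2\ge e^{-2\sqrt s}$, which dominates the errors of order $e^{-s/4}$. The entry value of $p$ is therefore $-\frac12-(1+o(1))m(a)^2$. The entry value of (13) is

$$I=(4+o(1))\,m(a)^2. \tag{18}$$

On the part of $W$ where $I>0$ we have $m<2p^2$. The partial derivatives $2m'(1-m/p^2)$ and $2m^2/p^3$ of $I$ are bounded there. By (4), $I$ changes by only $O(se^{-s/2})$ along $z$, so (18) holds throughout the stay.

Since $I<2/\tau_r$, we have $\tau_r\le Ce^{2\sqrt s}$ during the stay. By (17), the stay ends at some time $s_+<e^{3s}$. At the exit $p^2=1$, so (13) and (18) give

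$$\tau_{s_+}=(\tfrac12+o(1))\,\tau(a)^2\ge cs^2 .$$

By (17), $s_+\ge cs^2$ and $\tau_{s_+}=(1+o(1))s_+$.

In both cases the first part of (16) holds at $s_+$, and $s=o(s_+)$. Finally,

$$|q(s_+)|\le e^{-\lambda(s_+-s')}+Cs_+e^{-s_+/2}\le e^{-s_+/4}.$$

So the exit at $s_+$ is good. ∎

### Completion of the Theorem's Proof

Let $t_0$ be large and put $s=s_{t_0}$. Start within $e^{-s/2}$ of a point $(a,-1,0)$ with $\tau(a)=s$. Every regular path makes a good exit at time $s$. By Lemma 7 it makes good exits at times tending to infinity.

One of the points $(0,\pm1,0)$ is therefore an accumulation point of the path. By Lemma 6 it belongs to $\mathscr D(\{0\})$, so by tracking $0$ is an accumulation point too. The path does not converge. By Lemma 2 it eventually stays in a compact subset of $\mathscr D(\{0\})$. By Lemma 3 it is regular with probability tending to one as $t_0\to\infty$. ∎

## 6. Concluding Remarks

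Moreno and Walker's concern about Lyapunov functions was well founded. Lemma 2 shows that the subsequence hypothesis is harmless. What cannot be dropped in general is stability. A proof that every solution of the ADE converges does not establish that agents who average their observations will learn, even when all stationary points are hyperbolic. Moreno and Walker's own theorems are unaffected, since for linear equations openness and stability coincide.

The phase portrait of the ADE does not determine the answer. Replacing the gain $1/t$ by $\gamma/t$ multiplies $f$ and the shocks by $\gamma$ and leaves the orbits unchanged. For equation (2) with small $\gamma$, case (b) of the Convergence Theorem shows that almost every bounded path converges. With $\gamma=1$ and normal shocks, bounded paths cycle with positive probability.

Some questions remain. We have not settled the boundary case in which the least real part of an eigenvalue is exactly $-1/2$. We have not determined the least dimension of an example with only hyperbolic stationary points. The second example uses flat functions, and its stationary point does not attract all of $\mathbb R^3$. We do not know whether that example can be made analytic or globally attracting.

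## References

Armbruster, D., Stone, E., and Kirk, V. 2003. "Noisy Heteroclinic Networks." *Chaos* 13, 71–79.

Bakhtin, Y. 2011. "Noisy Heteroclinic Networks." *Probability Theory and Related Fields* 150, 1–42.

Benaïm, M. 1996. "A Dynamical System Approach to Stochastic Approximations." *SIAM Journal on Control and Optimization* 34, 437–472.

Benaïm, M. 1999. "Dynamics of Stochastic Approximation Algorithms." In *Séminaire de Probabilités XXXIII*, 1–68. Berlin: Springer-Verlag.

Hahn, W. 1967. *Stability of Motion*. Heidelberg: Springer-Verlag.

Hirsch, M. W. 1994. "Asymptotic Phase, Shadowing and Reaction-Diffusion Systems." In *Differential Equations, Dynamical Systems and Control Science*. New York: Marcel Dekker.

Kifer, Y. 1981. "The Exit Problem for Small Random Perturbations of Dynamical Systems with a Hyperbolic Fixed Point." *Israel Journal of Mathematics* 40, 74–96.

Kushner, H. J., and Clark, D. S. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer-Verlag.

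Ljung, L. 1977. "Analysis of Recursive Stochastic Algorithms." *IEEE Transactions on Automatic Control* AC-22, 551–575.

Moreno, D., and Walker, M. 1995. "Convergence Theorems for a Class of Recursive Stochastic Algorithms." In J. O. Ledyard, ed., *The Economics of Informational Decentralization*. Boston: Kluwer.

Pemantle, R. 1990. "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations." *Annals of Probability* 18, 698–712.

Schreiber, S. J. 1997. "Expansion Rates and Lyapunov Exponents." *Discrete and Continuous Dynamical Systems* 3, 433–438.
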